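# Action Gaps without Value Approximation: An Exponential Separation between Discounted and Episodic Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for natural actor-critic methods with log-linear policies carry an error floor, set by how well the features approximate action values. We ask whether a positive action gap removes this floor when the features represent only the optimal policy. The answer depends on the horizon model.

In discounted Markov decision processes (MDPs), every algorithm needs $\exp(\Omega((1-\gamma)^{-1}))$ samples to reduce its error to a small constant fraction of the value range. This holds with two actions, a linear optimal policy, a constant action gap, isotropic log-concave features, and restarts that dominate every transition law up to a polynomial factor. As a consequence, a floor linear in the critic's mean squared error is unavoidable at subexponential sample sizes.

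In episodic MDPs, under the same gap and feature conditions and without concentrability, a single-loop actor-critic algorithm with a learned temperature converges from the uniform policy with no floor. After a burn-in polynomial in the horizon, its last iterate has error $\tilde{\mathcal O}(d/T)$. If the gap instead vanishes at the decision boundary with exponent $\beta\in(0,1]$, the rate is $\tilde{\mathcal O}((d/T)^{(1+\beta)/(1+2\beta)})$. These rates are minimax optimal in the dimension $d$ and the sample size $T$, up to logarithms.

## 1 Introduction

**Motivation.** A standard reason to optimize a policy directly is that the best policy may be much simpler than any value function. The theory of natural policy gradient methods does not deliver this benefit. Its bounds contain a term $\epsilon_{app}$ that measures how well a linear critic fits the action values of the training policies (Agarwal et al., 2021).

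Tan (2026) showed that a Minimal Action Gap improves these bounds substantially. In the Deterministic Regime of that paper, a single-loop algorithm has average error $\tilde{\mathcal O}(T^{-2/3})+\tilde{\mathcal O}(\epsilon_{app})$, where earlier floors were of order $\sqrt{\epsilon_{app}}$. The leading example of this regime is a log-linear family whose closure contains the optimal policy. In that example the policy class has no approximation error, yet the floor remains. We therefore ask:

> *If the optimal policy is linear and there is an action gap, can the optimal policy be learned efficiently with no assumption on value approximation?*

We show that it cannot in discounted MDPs, and that it can in episodic MDPs satisfying the same assumptions.

**Algorithm: Centered Actor-Critic with a Learned Temperature.** Our positive results use a variant of the algorithm of Tan (2026). The critic uses centered features, the actor takes a full step, and the temperature is trained together with the critic above a decreasing floor. Training the temperature compensates for the degeneration of the Fisher information, without any matrix inversion.

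**Table 1.** Guarantees according to what must be represented. The last two rows are stated for two actions and log-concave features of norm $\mathcal O(\sqrt d)$.

| Reference | Setting | Represented | Result |
|---|---|---|---|
| Tan (2026), Theorem 10.1 | Discounted, gap | Action values | $\tilde{\mathcal O}(T^{-2/3})+\tilde{\mathcal O}(\epsilon_{app})$ |
| Li (2026) | Episodic, no gap, pushforward coverage | Optimal policy | $\exp(\Theta(\sqrt H))$ samples |
| Theorem 4.1 | Discounted, gap, pushforward coverage | Optimal policy | $\exp(\Omega((1-\gamma)^{-1}))$ samples |
| Theorems 6.1 and 6.2 | Episodic, gap | Optimal policy | $\tilde\Theta(d/T)$, polynomial in $H$ |

**Analysis and Results.**

- *Exponential Lower Bound (Discounted Regime):* A combination lock is ordinarily easy when restarts cover all of its states. We replace its states by signed mixtures of states. The result is a valid MDP with a constant gap and a covering restart law, whose observations are those of the lock started from the beginning (Theorem 4.1).
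- *Necessity of the Floor:* The same construction shows that no subexponential algorithm has a floor of smaller order than $\epsilon_{app}$, apart from factors polynomial in the horizon (Corollary 4.1).
- *Floor-Free Convergence (Episodic Regime):* A parameter error $D$ at later stages perturbs the current action values by $\mathcal O(D^{1+\beta})$. The current stage tolerates a perturbation of order $D^\beta$. Errors therefore do not compound, and the algorithm attains the minimax rate (Theorems 6.1 and 6.2).
- *Warm Starts:* In discounted MDPs, an initial direction with inverse-polynomial accuracy restores the fast rate (Corollary 6.1). An initial error $\vartheta$ can still cost $\exp(\Omega(\vartheta/(1-\gamma)))$ samples.

**Related Works.** Krishnamurthy et al. (2025) proved exponential lower bounds for agnostic policy learning with restarts. For realizable classes, Li (2026) found the horizon dependence to be $\exp(\Theta(H))$ under all-policy concentrability and $\exp(\Theta(\sqrt H))$ under bounded pushforward concentrability. These results concern finite horizons without a gap assumption. Other exponential lower bounds treat linear policies without covering restarts (Du et al., 2020), linear optimal values with a gap (Wang et al., 2021), and discounted batch learning (Zanette, 2021). We hide latent states behind random labels, as in Sekhari et al. (2021) and Krishnamurthy et al. (2025). Our signed mixtures adapt the invariant-cone method of Heller (1965) for realizing hidden Markov processes.

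On the positive side, Bagnell et al. (2003) introduced backward policy search. Bhandari and Russo (2024) showed that, at finite horizons, a class containing the optimal policy can have no suboptimal stationary points. Mei et al. (2023) used order-preserving features in finite bandits, and Farahmand (2011) showed that action-gap regularity gives superlinear error bounds.

With one stage and two actions, our problem is halfspace learning under Massart or geometric Tsybakov noise. The correlation inequality in Lemma 5.3 and the halving schedule follow that literature (Diakonikolas et al., 2020; Zhang and Li, 2021), where the one-stage rate is essentially known. Part II adds the multistage guarantee for simultaneous updates. This includes recovery from a stage that was first trained in the opposite direction by inaccurate continuation values.

**Notation.** Norms are Euclidean. The letter $C$ denotes universal constants. The letter $\mathsf C$ denotes quantities bounded by a fixed polynomial in the constants $U,L,1/\lambda,1/\Delta$ of Section 2.3. Both may change between occurrences. We set $\operatorname{sgn}(0)=1$. Symbols introduced within a Part are local to that Part and its proofs.

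## 2 Problem Formulation

### 2.1 Setup and Horizon Regimes

The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$, and the state space is arbitrary. The initial law is $\mu$ and the transition kernel is $\mathcal P$. Given features $\phi(s,a)\in\mathbb R^d$ with $d\ge2$, let $\pi_\omega(a|s)\propto\exp(\omega^\top\phi(s,a))$. The objective $J$ and the values $V,Q$ are unregularized, and a star marks optimal quantities.

- *Discounted Regime:* Rewards lie in $[0,1]$ and are discounted by $\gamma$. The policy has one parameter, and we regard the MDP as having a single stage.
- *Episodic Regime:* States are layered into stages $h=1,\dots,H$, and stage $h$ has its own parameter $\omega_h$. Rewards are nonnegative, may be random, and sum to at most one.

We use the performance difference identity (Kakade and Langford, 2002), with $\gamma=1$ in the episodic case:
$$
V^*(s)-V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big)\,\Big|\,s_0=s\Big].\tag{1}
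$$

### 2.2 Centered Actor-Critic Algorithm

For a floor $f\in(0,1/2]$, define the convex set
$$\mathcal K_f=\{(k,b)\in\mathbb R^d\times\mathbb R:\ \|k\|^2+b^2\le1,\ b\ge f\}.$$

**Algorithm 1 (Single-Loop Centered Actor-Critic with a Learned Temperature).** The inputs are a radius $R$, a schedule of step sizes $\alpha$, and a nonincreasing schedule of floors $f$. Initialize $\theta_h=\omega_h=0$ and $\tau_h=R$. At iteration $t$, let $\pi_t$ be the current policy and do the following at all stages simultaneously.

1. **Sampling:** Draw a state $s$ from the sampling law of stage $h$, and draw $a\sim\pi_t(\cdot|s)$.
2. **Evaluation:** Roll out $\pi_t$ to obtain an unbiased estimate $\hat Q\in[0,1]$ of $Q^{\pi_t}(s,a)$.
3. **Critic and Temperature Update:** With $\psi=\phi(s,a)-\mathbb E_{a'\sim\pi_t}\phi(s,a')$ and $\xi=\hat Q-\theta_h^\top\psi$, take the projected step
$$(\theta_h,\tau_h)\leftarrow\Pi_{R\mathcal K_f}\big[(\theta_h,\tau_h)+R\alpha\,\xi\,(\psi,-\omega_h^\top\psi)\big].$$
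4. **Actor Update:** Set $\omega_h\leftarrow\theta_h/\tau_h$.

The sampling law may be a fixed restart law or the on-policy state law. In the latter case, one episode supplies the samples for all stages. The direction $\xi\psi$ is both a least-squares critic direction and a stochastic gradient of the action value plus $\tau_h$ times the policy entropy at $s$. An iteration uses $\mathcal O(Hd|\mathcal A|)$ operations apart from the rollouts.

### 2.3 Structural Assumptions

Write $x_{aa'}(s)=\phi(s,a)-\phi(s,a')$. Throughout, $B,L,U\ge1$ and $\Delta,\lambda\in(0,1]$.

**Assumption 1 (Bounded Features).** $\|x_{aa'}(s)\|\le B$ for all $s,a,a'$.

**Assumption 2 (Linear Ranking with an Action Gap).** There are $\beta\in[0,1]$ and unit vectors $w_h^*$ with the following property. If $s$ is a state of stage $h$ and $y=w_h^{*\top}x_{aa'}(s)>0$, then
$$\Delta\min(y,1)^\beta\le Q^*(s,a)-Q^*(s,a')\le Ly^\beta.$$

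For two actions and $\beta=0$, this says only that the optimal policy is a halfspace and that the Minimal Action Gap holds off its boundary. Positive $\beta$ permits continuous action values. For more than two actions, the linear score must rank all actions correctly. Nothing is assumed about $V^*$, or about $Q^\pi$ for suboptimal $\pi$.

A state law $\nu$ is *thin along* a unit vector $w$ if, for all unit $v$ and all $u>0$,
$$
\sum_{a\ne a'}\mathbb E_\nu\big[(1+|v^\top x_{aa'}|^4)\,1\{|w^\top x_{aa'}|\le u\}\big]\le U\min(u,1).\tag{2}
$$
Under Assumption 1, this holds for some $U$ whenever the scores $w^\top x_{aa'}$ have bounded densities.

The law $\nu$ is *regular* if it is thin along every direction and, for all $\omega$,
$$
F_\nu(\omega):=\mathbb E_\nu\operatorname{Cov}_{a\sim\pi_\omega}\big(\phi(s,a)\big)\succeq\frac{\lambda}{\sqrt{1+\|\omega\|^2}}\,(I+\omega\omega^\top)^{-1}.\tag{3}
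$$
Both properties are preserved by mixtures.

**Assumption 3 (Thin Transitions).** The law $\mu$ and every law $\mathcal P(\cdot|s,a)$ are thin along the vector $w_h^*$ of the stage on which they are supported.

**Assumption 4 (Regular Sampling).** Conditionally on past iterations, the sampling law of each stage is regular.

Assumption 4 holds for regular restart laws. It also holds on-policy if $\mu$ and all transition laws are regular. Condition (3) lets the Fisher information vanish as the policy becomes deterministic, unlike the uniform lower bound criticized by Naskar et al. (2026).

**Lemma 2.1 (Log-Concave Features Are Regular).** *Fix an action $a_0$. If the concatenated vector $(x_{aa_0})_{a\ne a_0}$ is centered, isotropic and log-concave under $\nu$, then $\nu$ is regular, with $U$ and $\lambda$ depending only on $|\mathcal A|$.*

Our lower bounds use the *standard features*: $\mathcal A=\{-1,+1\}$ and $\phi(s,a)=ax/2$. Here $x$ is a component of the state, drawn afresh at every step from the uniform law on the ball of radius $\sqrt{d+2}$. This law is isotropic. Hence Assumptions 1, 3 and 4 hold with $B=\sqrt{d+2}$ and universal $U,\lambda$.

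# Part I. Discounted Regime

## 3 Hiding a Combination Lock

Fix an integer $n\ge200$ and let $\gamma=1-1/n$. The *lock* has a visible clock $c\in\{0,\dots,n-1\}$, a visible bit $o\in\{0,1\}$, and a hidden counter $i\in\{0,\dots,3n\}$. Its reward is $o$.

An input $\chi\in\{+,-\}$ moves the counter to $i^+=\min(i+1,3n)$ or $i^-=0$. The clock moves to $c'=c+1\bmod n$. If $c<n-1$, the next bit is $o'=o$. If $c=n-1$, then
$$o'\sim\operatorname{Bernoulli}\Big(\frac12+\frac{(i-n)_+}{8n}\Big).$$
The lock thus reveals nothing before it receives $n$ consecutive inputs $+$.

Let $Q_\chi(c,o,i)$ be the discounted return from input $\chi$ followed by $+$ forever.

**Lemma 3.1 (Action Gap of the Lock).** *At every $(c,o,i)$, we have $2^{-8}\le Q_+-Q_-\le n/4$.*

A restart law that charged large counters would expose the lock. We therefore realize the same observations on a different hidden space.

Let $p_i(o')$ be the probability of the next bit, with its dependence on $(c,o)$ suppressed. Let $\mathbf e_0,\dots,\mathbf e_{3n}$ be the standard basis of $\mathbb R^{3n+1}$, and define matrices by $\mathsf M_{\chi,o'}\mathbf e_i=p_i(o')\,\mathbf e_{i^\chi}$. For a pair of counters $z=(i,j)$, define the signed mixture
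$$
\sigma_{cz}=\frac{\mathbf e_i-\kappa_{cz}\mathbf e_j}{1-\kappa_{cz}},\qquad \kappa_{cz}=\frac{2^{(\min(i,j)-c)/n}}{1024\,n}\in\Big[\frac1{2048n},\frac1{128n}\Big].
$$
Its entries sum to one, and it equals $\mathbf e_i$ when $i=j$.

**Lemma 3.2 (Full-Support Realization).** *There are a Markov kernel $\mathsf K$ and probability distributions $\mu_c$ on pairs such that*
$$
\mathsf M_{\chi,o'}\,\sigma_{cz}=\sum_{z'}\mathsf K(o',z'\,|\,c,o,z,\chi)\,\sigma_{c'z'},\tag{4}
$$
$$
\sum_z\mu_c(z)\,\sigma_{cz}=\mathbf e_0,\qquad\min_z\mu_c(z)\ge2^{-15}n^{-3}.\tag{5}
$$
*For every initial $(c,o)$ and every input sequence, the bits generated by $\mathsf K$ from $z\sim\mu_c$ have the same law as the bits of the lock started at counter $0$.*

The negative weights are large enough to cancel all information from advanced counters. They are also small enough to preserve the action gap at every pair.

## 4 Exponential Lower Bound (Discounted Regime)

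At each step, a learner may either act in the current state or restart from $\mu$. After observing at most $T$ states, it outputs a stationary policy $\hat\pi$, which need not be log-linear. Its computation is unrestricted. This protocol includes on-policy sampling and restarts from $\mu$ with an exploratory first action. It does not include a generative model.

**Theorem 4.1 (Exponential Lower Bound).** *Let $n\ge200$, $\gamma=1-1/n$, $d=n+1$, $\vartheta\in(0,1]$ and $1\le T\le e^{\vartheta n/16}/6$. There is a family of discounted MDPs with the standard features and a known reward function, each member of which satisfies the following.*

1. *Assumptions 1–4 hold with $\beta=0$, $\Delta=2^{-9}$ and $L=n$.*
2. *$\mathcal P(\cdot|s,a)\le2^{16}n^4\mu(\cdot)$ for all $(s,a)$.*
3. *$\|w^*-w_0\|\le2\vartheta$ for a known unit vector $w_0$.*

*For every learner, there is a member on which, with probability at least $1/2$,*
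$$J^*-J(\hat\pi)\ge\frac{2^{-13}\,\vartheta}{1-\gamma}.$$

**Remark 4.1 (Sharpness of the Exponent).** For $\vartheta=1$, the error is a constant fraction of the value range. Such accuracy is attainable with $e^{\mathcal O(n)}$ samples, by reusing uniformly random trajectories of length $\mathcal O(n)$ (Kearns et al., 1999). The sample complexity at this accuracy is therefore $\exp(\Theta((1-\gamma)^{-1}))$.

Diluting the hard instance relates the lower bound to the critic's approximation error.

**Corollary 4.1 (Necessity of a Linear Floor).** *Let $n,\gamma$ be as above, $1\le T\le e^{n/16}/6$ and $\epsilon_{app}\in(0,1]$. There is a family of two-action MDPs, with features in $\mathbb R^{n+3}$ of norm $\mathcal O(\sqrt n)$, such that:*

1. *The optimal policy is greedy for a linear score, and the action gap is at least $2^{-9}$.*
2. *Every discounted state visitation law is at most $2^{16}n^4\mu$.*
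3. *$\mathbb E[\phi\phi^\top]\succeq I/4$ under $\mu$ with uniform actions.*
4. *For every log-linear policy and every temperature $\tau\in[0,1]$, the entropy-regularized action value has a linear fit with mean squared error at most $\epsilon_{app}$, under every visitation law started from $\mu$.*

*For every learner, there is a member on which $J^*-J(\hat\pi)\ge2^{-15}(1-\gamma)\,\epsilon_{app}$ with probability at least $1/2$.*

The linear dependence on $\epsilon_{app}$ obtained by Tan (2026) therefore has the right order, even when the optimal policy is representable. That paper's concentrability condition also bounds action ratios along its own iterates. Item 2 supplies the part of the condition that is a property of the MDP.

# Part II. Episodic Regime

## 5 Translation and Actor Progress

Fix one stage and one iteration. Expectations in this section are conditional on past iterations, and a superscript $+$ marks the next iterate. Put
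$$p=(k,b)=(\theta,\tau)/R,\qquad g=\xi\,(\psi,-\omega^\top\psi),\qquad p^+=\Pi_{\mathcal K_f}(p+\alpha g).$$
The point $p$ will stay on the unit sphere, so that $b=(1+\|\omega\|^2)^{-1/2}$ and $k=b\,\omega$. Define
$$
m=k^\top w^*,\qquad\rho=\sqrt{1-m^2},\qquad D=\|p-(w^*,0)\|,\qquad D_f=\|p-p_f\|,
$$
where $p_f=(\sqrt{1-f^2}\,w^*,f)\in\mathcal K_f$. Then $f\le b\le\rho$ and $|D-D_f|\le2f$.

For a pair of actions, abbreviate $x=x_{aa'}(s)$, $y=w^{*\top}x$ and $z=\omega^\top x$. With $\nu$ the sampling law, let
$$\langle\!\langle\Phi\rangle\!\rangle=\frac12\,\mathbb E_\nu\sum_{a\ne a'}\pi_\omega(a|s)\,\pi_\omega(a'|s)\,\Phi(s,a,a').$$

**Lemma 5.1 (Structural Bounds).** *Suppose that Assumptions 1 and 4 hold, $R\le1/B$, $\alpha\log|\mathcal A|\le f$, and $p\in\mathcal K_f$ is a unit vector.*

*(i) We have $|\xi|\le2$, $\xi\,\omega^\top\psi\le\log|\mathcal A|$, $g\perp p$ and $\|p^+\|=1$. Moreover, $k^+$ equals $k+\alpha\xi\psi$ multiplied by a factor in $(0,1]$.*

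*(ii) There is $U_1=CU\ge U$ such that, for every unit $v$,*
$$
\langle\!\langle(1+|z|+|v^\top x|)^4\rangle\!\rangle\le U_1b,\qquad\mathbb E\big[\|g\|^2e^{\|g\|/(8B)}\big]\le U_1B^2b.\tag{6}
$$

**Remark 5.1 (Natural Gradient Interpretation).** To first order in $\alpha$, and away from the floor, the actor moves by $\alpha b^{-1}(I+\omega\omega^\top)\xi\psi$. The preconditioner is proportional to the inverse of the right side of (3).

**Lemma 5.2 (Superlinear Translation).** *Under Assumptions 2 and 3, every log-linear policy satisfies, at every state of stage $h$,*
$$
0\le Q^*-Q^\pi\le114\,LU\sum_{h'>h}D_{h'}^{1+\beta},\qquad J^*-J(\pi)\le114\,LU\sum_{h'=1}^HD_{h'}^{1+\beta},
$$
*where $D_{h'}$ is the distance $D$ at stage $h'$. In the Discounted Regime, both upper bounds are replaced by $114\,LU\,D^{1+\beta}/(1-\gamma)$.*

We now fix the constants
$$
c_0=\frac{\Delta\lambda}{4}\sqrt{\frac{\lambda}{2U_1}},\qquad c_1=\frac{c_0}{2U_1},\qquad\Lambda=\frac{8LU_1}{c_0},\qquad R=\min(c_1,1/B).
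$$
For a floor $f$ and an integer $q\ge1$, set
$$
\alpha=\frac{c_0f^{1+\beta}}{64\,qU_1B^2},\qquad\ell=8\Lambda f,\qquad\sigma=\frac{q\alpha c_0f}{128}.\tag{7}
$$
Letting $u\to\infty$ in (2) gives $U\ge|\mathcal A|$, so this step size satisfies the condition of Lemma 5.1. We call a stage *ready* if $Q^*-Q^{\pi_t}\le c_1f^\beta$ at all of its state-action pairs.

**Lemma 5.3 (Actor Progress Bound).** *Under Assumptions 1, 2 and 4, the mean direction $G=\mathbb E[\xi\psi]$ of a ready stage satisfies*
$$w^{*\top}G\ge c_0\,b\,\rho^{1+\beta},\qquad\omega^\top G\le2LU_1\,b\,\rho^\beta.$$

Before a stage becomes ready, its parameter may be driven toward $-w^*$. We therefore use one potential to leave that region and another to converge:
$$W=(2+2m)^{-q},\qquad X=(D_f/\ell)^{2q}.$$

**Lemma 5.4 (Escape and Contraction).** *Under the conditions of Lemma 5.3, with the parameters (7),*
$$\mathbb E[W^+]\le(1-\sigma)W+2.$$
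*If also $m\ge-3/4$ and $\bar D\ge\max(D_f,\ell)$, then*
$$\mathbb E[X^+]\le(1-2\sigma\bar D^{\beta-1})X+4.$$

## 6 Unregularized Global Convergence (Episodic Regime)

### 6.1 Last-Iterate Convergence

Given a budget $T$ and a confidence level $\delta\in(0,1)$, let
$$
q=\Big\lceil\log_2\frac{10HT^2}{\delta}\Big\rceil,\qquad f_0=\frac{c_1}{10^6LU\Lambda^2H},\qquad f_j=2^{-j}f_0.
$$
Epoch $j$ uses the floor $f_j$ and the corresponding values $\alpha_j,\ell_j,\sigma_j$ from (7). Epoch $0$ lasts $2HN_0$ iterations and epoch $j\ge1$ lasts $N_j$ iterations, where
$$
N_0=\big\lceil2q\log(1/f_0)/\sigma_0\big\rceil,\qquad N_j=\big\lceil160\,\Lambda qf_j^{1-\beta}/\sigma_j\big\rceil.
$$
Only the step size and the floor change between epochs. The schedule uses $\beta$ and the structural constants.

**Theorem 6.1 (Floor-Free Last-Iterate Convergence).** *In the Episodic Regime, suppose that Assumptions 1–4 hold. With probability at least $1-\delta$, Algorithm 1 satisfies*
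$$
J^*-J(\pi_t)\le\mathsf C\,H\Big(\frac{qB^2}{t}\Big)^{\frac{1+\beta}{1+2\beta}}\qquad\text{for all }T_0\le t\le T,
$$
*where $T_0=4HN_0\le\mathsf C\,qB^2H^{3+\beta}\log(2H)$.*

For $B^2=\mathcal O(d)$, the rate is $\tilde{\mathcal O}(d/T)$ under an action gap and $\tilde{\mathcal O}((d/T)^{2/3})$ for $\beta=1$. With on-policy sampling and $\beta=0$, summing over $t$ gives regret polylogarithmic in $T$.

**Remark 6.1 (Source of the Separation).** Per-step rewards in $[0,1]$ can be divided by $H$, which changes the constants only polynomially. Thus the assumptions of Theorem 4.1 lead to polynomial complexity in the Episodic Regime. The difference is that an episodic MDP has a last stage, and that stage is always ready. Truncating the hard discounted instance does not provide such a starting point, because truncation destroys the gap near the end.

**Remark 6.2 (Centering Is Needed).** Take $H=1$, $d=2$, the standard features, and reward $(1+aA(x))/2$ with $A(x)=\frac12\operatorname{sgn}x_1+\frac14\operatorname{sgn}x_2$. The optimal direction is $(1,0)$ and the gap is $1/4$.

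The ideal uncentered critic of Tan (2026) equals $\mathbb E[xA(x)]+\mathbb E[x\tanh(\omega^\top x/2)]$. The first term is parallel to $(2,1)$, and the second is parallel to $\omega$ by rotational symmetry. From $\omega=0$, the ideal actor therefore stays on the line through $(2,1)$. Its error is bounded away from zero for all temperatures and step sizes.

### 6.2 Minimax Optimality

The next bound follows the testing argument of Mammen and Tsybakov (1999), adapted to the two-sided condition in Assumption 2.

**Theorem 6.2 (Minimax Lower Bound).** *Let $\beta\in[0,1]$ and $T\ge d\ge2$. For every learner using $T$ episodes, there is an instance with $H=1$ and the standard features, satisfying Assumption 2 with $\Delta=1/3$ and $L=1$, on which*
$$\mathbb E[J^*-J(\hat\pi)]\ge C^{-1}(d/T)^{\frac{1+\beta}{1+2\beta}}.$$

### 6.3 Application to Warm-Started Discounted Problems

**Corollary 6.1 (Warm-Start Convergence).** *In the Discounted Regime, suppose that Assumptions 1–4 hold. There is $\mathsf C_\gamma$, polynomial in $(1-\gamma)^{-1}$ and the structural constants, with the following property. Given a unit vector $w_0$ with $\|w_0-w^*\|\le1/\mathsf C_\gamma$, Algorithm 1 initialized along $w_0$ satisfies, with probability at least $1-\delta$,*
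$$
J^*-J(\pi_t)\le\mathsf C_\gamma\Big(\frac{B^2\log(2T/\delta)}{t}\Big)^{\frac{1+\beta}{1+2\beta}}\qquad\text{for all }1\le t\le T.
$$

The exponential cost in Theorem 4.1 is therefore the cost of reaching an inverse-polynomial neighborhood of $w^*$.

## Appendix A. Technical Details

We use three published facts.

- **(F1)** Marginals of a centered isotropic log-concave law are again of this type. Such a density on $\mathbb R^k$ is at least $1/C_k$ on the ball of radius $1/9$, and at most $C_ke^{-\|u\|/C_k}$ at every point $u$. Here $C_k$ depends only on $k$ (Lovász and Vempala, 2007; see also Balcan and Long, 2013).
- **(F2)** If $v$ is uniform on the unit sphere of $\mathbb R^k$ and $v'$ is a unit vector, then $\mathbb P(v^\top v'\ge1/2)\le e^{-k/8}$ (Ball, 1997, Lemma 2.2).
- **(F3)** If $M\ge2$ and $D_{KL}(P_j\|P_0)\le(\log M)/16$ for $j=1,\dots,M$, then every test among $P_0,\dots,P_M$ errs with probability at least $1/4$ under one of them (Tsybakov, 2009, Theorem 2.5).

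### A.1 Proofs for Section 2

**Proof of Lemma 2.1 (Log-Concave Features Are Regular).**

(i) *Thinness.* Each $x_{aa'}$ is $1$ or $\sqrt2$ times a centered isotropic log-concave vector. Project it onto a plane containing $w$ and $v$. Integrating the upper density bound of (F1) over the slab gives (2).

(ii) *Fisher Information.* Let $b=(1+\|\omega\|^2)^{-1/2}$. Given a unit vector $v$, choose orthonormal $u_1,u_2$ with $\omega=\|\omega\|u_1$ and $v=v_1u_1+v_2u_2$. By (F1), the coordinates $(u_1^\top x_{aa_0},u_2^\top x_{aa_0})_{a\ne a_0}$ have joint density bounded below on a cube $[-\varrho,\varrho]^{2|\mathcal A|-2}$. The bound and $\varrho\le1$ depend only on $|\mathcal A|$.

Fix $a_1\ne a_0$. Restrict to the part of the cube where all $u_1^\top x_{aa_0}\le0$ and $u_1^\top x_{a_1a_0}\ge-\varrho b$. There $\pi_\omega(a_0|s)\ge1/|\mathcal A|$ and $\pi_\omega(a_1|s)\ge1/(e|\mathcal A|)$. Also
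$$v^\top F_\nu(\omega)v\ge\mathbb E\big[\pi_\omega(a_0|s)\pi_\omega(a_1|s)(v^\top x_{a_1a_0})^2\big].$$
Up to a factor depending on $|\mathcal A|$, this is at least
$$\int_{-\varrho b}^0\int_{-\varrho}^{\varrho}(v_1t+v_2t')^2\,dt'\,dt=\tfrac23\varrho^4\,b\,(b^2v_1^2+v_2^2).$$
The last factor equals $v^\top(I+\omega\omega^\top)^{-1}v$, which proves (3). $\square$

### A.2 Proofs for Section 3

**Proof of Lemma 3.1 (Action Gap of the Lock).** After $t\ge1$ steps, the counters under the two input sequences are $\min(i+t,3n)$ and $\min(t-1,3n)$. The first is never smaller. Hence the difference in expected reward lies in $[0,1/4]$ at every time, which gives the upper bound.

At one time $t\in\{n+1,\dots,2n\}$ the clock equals $n-1$. The counters are then at least $t$ and exactly $t-1\ge n$, so the means of the next bit differ by at least $1/(8n)$. That bit is paid at times $t+1,\dots,t+n\le3n$. Therefore $Q_+-Q_-\ge\gamma^{3n}/8\ge2^{-8}$. $\square$

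**Proof of Lemma 3.2 (Full-Support Realization).**

(i) *Invariant Cones.* Let $z=(i,j)$ and $z'=(i',j')=(i^\chi,j^\chi)$. If $p_i(o')=0$, then $c<n-1$ and $p_j(o')=0$, so $\mathsf M_{\chi,o'}\sigma_{cz}=0$.

Otherwise $\mathsf M_{\chi,o'}\sigma_{cz}$ is a positive multiple of $\mathbf e_{i'}-\kappa'\mathbf e_{j'}$, where $\kappa'=\kappa_{cz}\,p_j(o')/p_i(o')$. We have $\kappa'=\kappa_{cz}$ if $c<n-1$, and $\kappa'\le2\kappa_{cz}<1$ if $c=n-1$.

If $i'=j'$, this vector is a positive multiple of $\sigma_{c'z'}$. If $i'\ne j'$, then $\chi=+$ and $\min(i',j')=\min(i,j)+1$. Hence $\kappa_{c'z'}$ equals $\kappa_{cz}$ when $c<n-1$, and equals $2\kappa_{cz}$ when $c=n-1$. In both cases $\kappa'\le\kappa_{c'z'}$. So $\mathbf e_{i'}-\kappa'\mathbf e_{j'}$ is a nonnegative combination of $\sigma_{c',(i',i')}$ and $\sigma_{c'z'}$.

This defines nonnegative coefficients $\mathsf K$ satisfying (4). Summing (4) over coordinates and over $o'$ shows that they total one.

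(ii) *Restart Law.* Since $\kappa_{cz}$ is symmetric in $i$ and $j$, we have $\sigma_{c,(i,j)}+\sigma_{c,(j,i)}=\mathbf e_i+\mathbf e_j$. Thus $\sum_z\sigma_{cz}=(3n+1)\mathbf 1$.

Give every pair weight one. For each $j\ge1$, give $z=(0,j)$ the additional weight $(3n+1)(1-\kappa_{cz})/\kappa_{cz}$. The weighted sum of the vectors $\sigma_{cz}$ now vanishes at every coordinate $j\ge1$. Its coordinate $0$ equals the total weight, which is at most
$$(3n+1)^2+3n(3n+1)\cdot2048n\le2^{15}n^3.$$
Normalizing gives (5).

(iii) *Synthesis.* Fix inputs $\chi_1,\dots,\chi_t$, and let $z_t$ be the pair after $t$ steps. By (4), (5) and induction,
$$
\sum_z\mathbb P(o_1,\dots,o_t,\ z_t=z)\,\sigma_{c_tz}=\mathsf M_{\chi_t,o_t}\cdots\mathsf M_{\chi_1,o_1}\mathbf e_0.
$$
Summing coordinates gives the probability of the bits under $\mathsf K$ on the left, and under the lock on the right. $\square$

### A.3 Proofs for Section 4

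**Proof of Theorem 4.1 (Exponential Lower Bound).**

(i) *Construction.* Let $N=10T^2$. An instance is specified by two objects. The first is a vector $w^*=\sqrt{1-\vartheta^2}\,w_0+\vartheta v$, with $v$ a unit vector orthogonal to $w_0$. The second is a partition of $N(3n+1)^2$ labels into classes of size $N$, indexed by the pairs $z$.

A state is $s=(x,c,o,l)$, where $l$ is a label. Its reward is $o$, and its pair $z$ is the class of $l$. Action $a$ produces the input $\chi=a\operatorname{sgn}(w^{*\top}x)$, and we call it *correct* if $\chi=+$.

In a transition, the clock advances and $(o',z')$ is drawn from $\mathsf K$. The label $l'$ is uniform in class $z'$, and $x'$ is drawn afresh. Under $\mu$, the pair $(c,o)$ is uniform, $z\sim\mu_c$, and $l,x$ are drawn in the same way.

By (5), every triple $(c,o,z)$ has $\mu$-probability at least $2^{-16}n^{-4}$. This proves item 2. Item 3 is immediate.

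(ii) *Optimal Policy and Gap.* Let $V(s)=\langle\sigma_{cz},Q_+(c,o,\cdot)\rangle$. By (4), an action with input $\chi$ satisfies
$$
o+\gamma\,\mathbb E[V(s')]=o+\gamma\sum_{o'}\big\langle\mathsf M_{\chi,o'}\sigma_{cz},Q_+(c',o',\cdot)\big\rangle=\big\langle\sigma_{cz},Q_\chi(c,o,\cdot)\big\rangle.
$$
By Lemma 3.1,
$$\langle\sigma_{cz},Q_+-Q_-\rangle\ge2^{-8}-\frac1{128n}\cdot\frac n4=2^{-9}.$$
Hence $V$ solves the Bellman optimality equation, and the correct action is optimal at every state with gap at least $2^{-9}$. Since $0\le Q^*\le n$, item 1 follows.

(iii) *Removing the Labels.* Draw $v$ and the partition independently and uniformly. Generate the label at step $t$ by applying a uniformly random bijection to $(z_t,u_t)$, where the $u_t$ are independent and uniform on $\{1,\dots,N\}$.

The $u_t$ are distinct except with probability $T^2/(2N)=1/20$. When they are distinct, the bijection is always evaluated at a new point. It then returns a uniform unused label, whatever $z_t$ is. Up to total variation $1/20$ in the joint law of $w^*$ and the transcript, we may therefore replace the labels by an independent random sequence of distinct labels.

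After this replacement, and given $w^*$, the learner sees the pairs only through the bits. The probability of a transcript is the probability of its bits under the realized inputs, times factors that do not involve the hidden process. By Lemma 3.2, we may assume that the bits come from the lock, with its counter set to zero at every restart.

(iv) *Removing the Lock.* In the *null experiment*, every redrawn bit is a fair coin. Its transcript is independent of $w^*$. It can be coupled with the preceding experiment until the learner makes $n$ consecutive correct actions.

Let $\operatorname{dis}(w,w')=\mathbb P_x(\operatorname{sgn}w^\top x\ne\operatorname{sgn}w'^\top x)$. By rotational symmetry, this is the angle between $w$ and $w'$ as a fraction of a half turn, so it is at least $\|w-w'\|/4$. For two vectors in the support of the prior,
$$
v^\top v'\le1/2\quad\Longrightarrow\quad\operatorname{dis}(w,w')\ge\vartheta/4.\tag{8}
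$$

Fix a window of $n$ consecutive observed states. Their feature vectors are i.i.d. Given these vectors, let $P_{\mathbf a}$ be the prior probability that the correct actions are $\mathbf a\in\{\pm1\}^n$. In the null experiment, the learner is correct throughout the window with probability at most
$$
\mathbb E\max_{\mathbf a}P_{\mathbf a}\le\Big(\mathbb E\sum_{\mathbf a}P_{\mathbf a}^2\Big)^{1/2}=\Big(\mathbb E\big(1-\operatorname{dis}(w,w')\big)^n\Big)^{1/2},
$$
where $w,w'$ are independent draws from the prior. By (8) and (F2), this is at most
$$(e^{-\vartheta n/4}+e^{-n/8})^{1/2}\le\sqrt2\,e^{-\vartheta n/16}.$$
There are at most $T$ windows, so the coupling fails with probability at most $\sqrt2/6<1/4$.

(v) *The Output Policy.* Call a triple $(c,o,l)$ *lucky* if $\hat\pi(\cdot|x,c,o,l)$ errs with probability less than $\vartheta/8$, averaged over $x$.

Fix $\hat\pi$ and a triple. If the triple is lucky for both $w$ and $w'$, then $\operatorname{dis}(w,w')<\vartheta/4$. By (8) and (F2), it is therefore lucky with prior probability at most $e^{-n/8}$. In the null experiment, Markov's inequality bounds the probability of at least $N/2$ lucky triples by
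$$4n(3n+1)^2e^{-n/8}<1/20.$$

(vi) *Synthesis.* The number of lucky triples depends only on $(w^*,\hat\pi)$. By (iii)–(v), it is less than $N/2$ in the original experiment with probability greater than $1/2$.

On this event, for every $(c,o,z)$, at least half of the labels in class $z$ are not lucky. The policy $\hat\pi$ then errs with probability at least $\vartheta/16$ at every step. By (1),
$$J^*-J(\hat\pi)\ge n\cdot2^{-9}\cdot\vartheta/16.$$
Since this holds with probability greater than $1/2$ under the prior, it does so for some fixed instance. $\square$

**Proof of Corollary 4.1 (Necessity of a Linear Floor).** With probability $\zeta=\epsilon_{app}/(4n^2)$, start in an instance of Theorem 4.1 with $\vartheta=1$, using the features $(ax/2,0,0)$. Otherwise, start in a separate closed component whose state is a fresh $x$ at every step. There the features are $(x,1\{a=1\},1\{a=-1\})$ and the reward is $1\{a=1\}$.

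The optimal policy is greedy for $(w^*,1,0)$, and the second component has gap one. This gives item 1. The components keep their initial masses, which gives item 2. Item 3 follows from $\mathbb Ex=0$, $\mathbb E[xx^\top]=I$ and $\zeta\le1/2$.

In the second component, a log-linear policy does not depend on $x$. Its regularized action value then depends only on $a$, and the last two features fit it exactly. In the first component this fit is zero, and the regularized value lies in $[0,(1+\log2)n]$. The mean squared error is at most $4n^2\zeta=\epsilon_{app}$, which gives item 4.

A learner for Theorem 4.1 can simulate the second component. That theorem therefore gives error at least $2^{-13}n\zeta=2^{-15}(1-\gamma)\epsilon_{app}$. $\square$

### A.4 Proofs for Section 5

**Proof of Lemma 5.1 (Structural Bounds).**

(i) *The Update.* Since $\psi=\sum_{a'}\pi_\omega(a'|s)x_{aa'}$, we have $\|\psi\|\le B$ and $|\xi|\le1+RB\le2$. The quantity $Z=\omega^\top\psi$ equals $\log\pi_\omega(a|s)$ plus the entropy of $\pi_\omega(\cdot|s)$, so $Z\le\log|\mathcal A|$. Hence $\xi Z=\hat QZ-\tau Z^2\le\log|\mathcal A|$. Also $g\perp p$, because $k=b\,\omega$.

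(ii) *The Projection.* By (i), the point $\tilde p=(\tilde k,\tilde b)=p+\alpha g$ satisfies $\|\tilde p\|\ge1$ and $\tilde b\ge0$. If $\tilde b\ge f\|\tilde p\|$, its projection is $\tilde p/\|\tilde p\|$.

Otherwise, let $r=\|\tilde k\|/\sqrt{1-f^2}>\|\tilde p\|$ and $p'=(\tilde k/r,f)$. Then $\|p'\|=1$ and
$$\tilde p-p'=(r-1)p'-(rf-\tilde b)(0,1).$$
Both coefficients are positive, so this vector lies in the normal cone of $\mathcal K_f$ at $p'$. The projection is therefore $p'$. Both cases give the stated form of $p^+$.

(iii) *Moments.* Write $e^{-|z|/2}=\int_0^\infty\frac12e^{-t/2}1\{|z|\le t\}\,dt$. Then (2) gives
$$
\sum_{a\ne a'}\mathbb E_\nu\big[e^{-|z|/2}(1+|v^\top x|^4)\big]\le U\min(2/\|\omega\|,1)\le3Ub.\tag{9}
$$
Since $\pi_\omega(a|s)\pi_\omega(a'|s)\le e^{-|z|}$, the first bound in (6) follows.

For the second bound, note that $\|g\|\le\sum_{a'\ne a}\pi_\omega(a'|s)\cdot2(B+|z|)$. The function $t\mapsto t^2e^{t/(8B)}$ is convex and increasing on $[0,\infty)$, and it vanishes at zero. By Jensen's inequality,
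$$\mathbb E\big[\|g\|^2e^{\|g\|/(8B)}\big]\le\sum_{a\ne a'}\mathbb E_\nu\big[e^{-|z|}\,4B^2(1+|z|)^2e^{(1+|z|)/4}\big].$$
Applying (9) completes the proof. $\square$

**Proof of Lemma 5.2 (Superlinear Translation).**

(i) *Probability of a Suboptimal Action.* Consider a law that is thin along $w^*$. Almost surely the scores $w^{*\top}\phi(s,a)$ are distinct, and their maximizer $a^*$ is optimal.

For $a\ne a^*$, let $x=x_{a^*a}$ and $y=w^{*\top}x>0$. Let $v$ be the unit vector along $k-w^*$. We have $b\le D$ and $k^\top x\ge y-D|v^\top x|$. If $y>2D|v^\top x|$, then
$$\pi_\omega(a|s)\le e^{-k^\top x/b}\le e^{-y/(2D)}\le76(D/y)^4.$$
Otherwise $1\le16|v^\top x|^4(D/y)^4$. In both cases,
$$\pi_\omega(a|s)\le76\,(1+|v^\top x|^4)\min\{1,(D/y)^4\}.$$

(ii) *Synthesis.* Action $a$ loses at most $Ly^\beta$, and
$$y^\beta\min\{1,(D/y)^4\}\le D^\beta\min\{1,(D/y)^3\}=D^\beta\int_0^11\{y\le Dt^{-1/3}\}\,dt.$$
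By (2), the expected one-step loss is at most $76\,LD^\beta\cdot\frac32UD=114\,LUD^{1+\beta}$.

Every state reached by a transition, and the initial state, has a law that is a mixture of the laws in Assumption 3. Summing the one-step losses in (1) proves all the bounds. $\square$

**Proof of Lemma 5.3 (Actor Progress Bound).**

(i) *Pair Representation.* Conditionally on $s$, the mean of $\xi\psi$ is the covariance of $Q^{\pi_t}-\theta^\top\phi$ with $\phi$. Therefore
$$G=\big\langle\!\big\langle\big(Q^{\pi_t}(s,a)-Q^{\pi_t}(s,a')-Rbz\big)\,x\big\rangle\!\big\rangle.$$
At a ready stage, the difference of action values is within $c_1f^\beta\le c_1\rho^\beta$ of its optimal counterpart.

Since $\|w^*-mk\|^2=1-2m^2+m^2\|k\|^2\le\rho^2$, we can write
$$w^*=mb\,\omega+\rho'v,\qquad0\le\rho'\le\rho,\quad\|v\|=1.\tag{10}$$
Consequently $|y|\le\rho(1+|z|+|v^\top x|)$. By (6),
$$\langle\!\langle|y|\rangle\!\rangle\le U_1b\rho,\quad\langle\!\langle|yz|\rangle\!\rangle\le U_1b\rho,\quad\langle\!\langle y^4\rangle\!\rangle\le U_1b\rho^4,\quad\langle\!\langle|y|^\beta|z|\rangle\!\rangle\le U_1b\rho^\beta.$$

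(ii) *The Signal.* Since $(I+\omega\omega^\top)^{-1}=I-kk^\top$, condition (3) gives $\langle\!\langle y^2\rangle\!\rangle\ge\lambda b\rho^2$. Let $\Gamma=\sqrt{2U_1/\lambda}\ge1$. By the fourth moment bound, the region $|y|>\Gamma\rho$ contributes at most $\lambda b\rho^2/2$.

On the complementary region, $\min(|y|,1)^\beta\ge(|y|/\Gamma)^\beta\ge\rho^{\beta-1}|y|/\Gamma$. Therefore
$$\Delta\,\langle\!\langle\min(|y|,1)^\beta|y|\rangle\!\rangle\ge\frac{\Delta\lambda}{2\Gamma}\,b\rho^{1+\beta}=2c_0b\rho^{1+\beta}.$$

(iii) *Synthesis.* By Assumption 2, the optimal difference of action values has the sign of $y$. Using $Rb\le c_1\rho^\beta$, we obtain
$$w^{*\top}G\ge2c_0b\rho^{1+\beta}-2c_1U_1b\rho^{1+\beta}=c_0b\rho^{1+\beta}.$$
For the second claim, drop the nonpositive term $-Rbz^2$. Pairs with $y=0$ have measure zero by (2), so
$$\omega^\top G\le\langle\!\langle(L|y|^\beta+c_1\rho^\beta)|z|\rangle\!\rangle\le2LU_1b\rho^\beta.\qquad\square$$

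**Proof of Lemma 5.4 (Escape and Contraction).** Let $\tilde m=m+\alpha\xi\,w^{*\top}\psi$. Then $|\tilde m-m|\le2\alpha B\le1/(32q)$. By Lemma 5.1(i), $m^+\ge\min(\tilde m,0)$.

(i) *Escape.* If $m>-1/2$, then $2+2m^+\ge1-1/(16q)$, and so $W^+\le2$.

Suppose that $m\le-1/2$. Then $W^+\le W(1+u)^{-q}$, where $u=(\tilde m-m)/(1+m)$, and $\rho^2/2\le1+m\le\rho^2$. By (10), Lemma 5.1(i) and $m<0$,
$$\xi\,w^{*\top}\psi\ge-b\log|\mathcal A|-2\rho B\ge-3U_1B\rho.$$
Hence $u\ge-6\alpha U_1B/f\ge-1/(2q)$. On this range, Taylor's theorem gives $(1+u)^{-q}\le1-qu+8q^2u^2$.

Lemma 5.3 gives $\mathbb Eu\ge\alpha c_0b\rho^{\beta-1}$. Since $g\perp p$, we have $|\xi\,w^{*\top}\psi|=|\langle g,(w^*,0)-mp\rangle|\le\rho\|g\|$. Then (6) and (7) give
$$8q^2\,\mathbb Eu^2\le32q^2\alpha^2U_1B^2b/\rho^2\le\tfrac12q\alpha c_0b\rho^{\beta-1}.$$
Thus $\mathbb E(1+u)^{-q}\le1-q\alpha c_0f/2\le1-\sigma$.

(ii) *Contraction Outside Radius $\ell$.* Suppose that $D_f\ge\ell$ and $m\ge-3/4$. Then $D\ge3D_f/4$ and $\rho^2=D^2(1+m)/2\ge D^2/8$. Hence $\rho\ge D_f/4\ge\Lambda f$. By Lemma 5.3,
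$$\mathbb E\langle g,p_f\rangle=\sqrt{1-f^2}\,w^{*\top}G-f\,\omega^\top G\ge\tfrac14c_0b\rho^{1+\beta}.$$

Projection onto $\mathcal K_f$ is nonexpansive, so $D_f^+\le\|p-p_f+\alpha g\|$. Taylor's theorem and $g\perp p$ give
$$
(D_f^+)^{2q}\le D_f^{2q}-2q\alpha D_f^{2q-2}\langle g,p_f\rangle+2q^2\alpha^2D_f^{2q-2}\|g\|^2e^{2q\alpha\|g\|/D_f}.
$$
By (7), we have $2q\alpha/D_f\le1/(8B)$ and $q\alpha U_1B^2\le c_0\rho^{1+\beta}/8$. Taking expectations with (6),
$$\mathbb E[X^+]\le\Big(1-\frac{q\alpha c_0b\rho^{1+\beta}}{4D_f^2}\Big)X\le(1-2\sigma D_f^{\beta-1})X.$$

(iii) *Inside Radius $\ell$.* If $D_f<\ell$, then $X^+\le(1+\alpha\|g\|/\ell)^{2q}\le e^t$, where $t=\|g\|/(32U_1B^2)$. Since $e^t\le3+t^2e^t$, the bound (6) gives $\mathbb E[X^+]\le4$.

(iv) *Synthesis.* We have $D_f^{\beta-1}\ge\bar D^{\beta-1}$ and $2\sigma\bar D^{\beta-1}\le1$. Steps (ii) and (iii) therefore give the second claim. $\square$

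### A.5 Proofs for Section 6

**Proof of Theorem 6.1 (Floor-Free Last-Iterate Convergence).** By Lemma 5.1, all iterates $p$ are unit vectors.

(i) *Invariants.* Let $t_h=2(H-h)N_0$. For each stage $h$, consider the following claims up to time $T$.

- (a) $m\ge-3/4$ for $t_h+N_0\le t\le2HN_0$.
- (b) $D_{f_0}\le2\ell_0$ for $t_h+2N_0\le t\le2HN_0$.
- (c) $D_{f_j}\le10\ell_j$ throughout epoch $j\ge1$.
- (d) $D_{f_j}\le2\ell_j$ at the end of epoch $j\ge1$.

Claim (b) or (d) at the end of epoch $j-1$ implies that, at the start of epoch $j$,
$$D_{f_j}\le4\ell_j+6f_j\le5\ell_j.\tag{11}$$
Let $\mathcal G_t$ be the event that all claims concerning times at most $t$ hold.

(ii) *Readiness.* Suppose that $\mathcal G_t$ holds and $t\ge t_h$, and let $f$ be the current floor. Every stage after $h$ has $D_f\le10\ell$, and hence $D\le88\Lambda f$. By Lemma 5.2 and the choice of $f_0$, stage $h$ satisfies
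$$Q^*-Q^{\pi_t}\le114\,LUH(88\Lambda)^2f^{1+\beta}\le c_1f^\beta.$$
So stage $h$ is ready. In epochs $j\ge1$, claim (c) also gives $D\le1$, and hence $m\ge1/2$.

(iii) *Iterating the Potentials.* Suppose that a nonnegative adapted process satisfies $\mathbb E[Y_{t+1}\mid\text{past}]\le(1-r)Y_t+4$ on $\mathcal G_t$, from time $t'$ onward, with $r\in[0,1]$. Suppose also that $Y_{t'}\le\bar Y$ on $\mathcal G_{t'}$. Since the events $\mathcal G_t$ decrease, for $t'<t\le T$,
$$\mathbb E[Y_t1_{\mathcal G_{t-1}}]\le e^{-r(t-t')}\bar Y+4T.\tag{12}$$
By (ii), (11) and Lemma 5.4, this applies within the relevant epoch in the following cases.

| Claim | $Y$ | $t'$ | $\bar Y$ | $r$ |
|---|---|---|---|---|
| (a) | $W$ | $t_h$ | $f_0^{-2q}$ | $\sigma_0$ |
| (b) | $X$, with $\bar D=2$ | $t_h+N_0$ | $f_0^{-2q}$ | $\sigma_0$ |
| (c), (d) | $X$, with $\bar D=10\ell_j$ | start of epoch $j$ | $5^{2q}$ | $\sigma_jf_j^{\beta-1}/(40\Lambda)$ |

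The first row uses $2+2m\ge\rho^2\ge f_0^2$. The second uses claim (a) and $D_{f_0}\le2$.

At the times concerned by (a), (b) and (d), the first term of (12) is at most one, by the choice of $N_0$ and $N_j$. A failure of any of these claims forces $Y_t>2^q$. A failure of (c) forces $Y_t>10^{2q}$.

By Markov's inequality, a given claim fails at time $t$ while $\mathcal G_{t-1}$ holds with probability at most $5T2^{-q}$. Apart from those implied by (11), there are at most $2HT$ claims. Therefore $\mathbb P(\mathcal G_T)\ge1-10HT^22^{-q}\ge1-\delta$.

(iv) *Synthesis.* Suppose that $\mathcal G_T$ holds and that $t\ge4HN_0$ lies in epoch $j$. Lemma 5.2 and claim (c) give $J^*-J(\pi_t)\le\mathsf CHf_j^{1+\beta}$. By (7), $N_i\le\mathsf CqB^2f_i^{-(1+2\beta)}$ for $i\ge1$, so
$$t/2\le\sum_{i=1}^jN_i\le\mathsf CqB^2f_j^{-(1+2\beta)}.$$
Solving for $f_j$ gives the rate. Finally, $N_0\le\mathsf CqB^2f_0^{-(2+\beta)}\log(1/f_0)$ gives the bound on $T_0$. $\square$

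**Proof of Theorem 6.2 (Minimax Lower Bound).**

(i) *Hypotheses.* Let $w_0$ be the first coordinate vector. Choose a maximal set $v_1,\dots,v_M$ of unit vectors orthogonal to $w_0$, with pairwise inner products at most $1/2$, that contains an antipodal pair. Then $M\ge2$, and $\log M\ge(d-1)/8$ by (F2). For $\vartheta\le1/2$, put $w_j=\sqrt{1-\vartheta^2}\,w_0+\vartheta v_j$. The vectors $w_0,\dots,w_M$ are $\vartheta$-separated, and $\|w_j-w_0\|\le2\vartheta$.

Let $\varphi(y)=\frac12\operatorname{sgn}(y)\min(|y|,1)^\beta$ and $S_j=\{x:|x_1|<2|(w_j-w_0)^\top x|\}$. Define $A_j(x)=\varphi(w_j^\top x)$ on $S_j$, and $A_j(x)=\varphi(x_1)$ elsewhere. Under hypothesis $j$, the reward is Bernoulli with mean $(1+aA_j(x))/2\in[1/4,3/4]$.

Outside $S_j$, the score $w_j^\top x$ lies between $x_1/2$ and $3x_1/2$. Hence Assumption 2 holds with $w^*=w_j$, $\Delta=1/3$ and $L=1$.

(ii) *Information.* Let $\bar x$ be the projection of $x$ onto the span of $w_0$ and $w_j$. On $S_j$ we have $|x_1|<4\vartheta\|\bar x\|$, which confines $\bar x$ to wedges of total angle at most $C\vartheta$. On this set, $|A_j-A_0|\le(6\vartheta\|\bar x\|)^\beta$.

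By (F1), $\mathbb E(A_j-A_0)^2\le C\vartheta^{1+2\beta}$. For any learner, the chain rule then gives $D_{KL}(P_j\|P_0)\le CT\vartheta^{1+2\beta}$.

(iii) *Separation.* For $i\ne j$, consider the plane spanned by $w_i$ and $w_j$. Take the middle half of a wedge on which their signs differ, at radii between $1/18$ and $1/9$. By (F1), this set has probability at least $\vartheta/C$. On it, $A_i$ and $A_j$ have opposite signs and magnitudes at least $\vartheta^\beta/C$. The errors of any policy under hypotheses $i$ and $j$ therefore sum to at least $\vartheta^{1+\beta}/C$.

(iv) *Synthesis.* Take $\vartheta=(d/(CT))^{1/(1+2\beta)}$, with $C$ large enough for (F3) to apply. Use the test that selects the hypothesis under which $\hat\pi$ has the smallest error. Under some hypothesis, this test fails with probability at least $1/4$. Whenever it fails, (iii) shows that $\hat\pi$ has error at least $\vartheta^{1+\beta}/C$. $\square$

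**Proof of Corollary 6.1 (Warm-Start Convergence).** Multiply all values by $1-\gamma$. An unbiased estimate in $[0,1]$ of a rescaled action value is the original reward at a random time $N$, where $\mathbb P(N=t)=(1-\gamma)\gamma^t$. Assumption 2 holds for the rescaled values with $\Delta$ replaced by $(1-\gamma)\Delta$.

Define $f_0$ with $(1-\gamma)^{-1}$ in place of $H$, and take $q=\lceil\log_2(10T^2/\delta)\rceil$. Omit epoch $0$ and initialize at $p=(\sqrt{1-f_0^2}\,w_0,f_0)$. If $\|w_0-w^*\|\le f_0$, then (11) holds at the start of epoch $1$.

By the discounted form of Lemma 5.2, claim (c) implies that the single stage is ready. Steps (iii) and (iv) of the proof of Theorem 6.1 now apply to claims (c) and (d) alone, with $t\le\sum_{i=1}^jN_i$ in epoch $j$. Undoing the rescaling gives the result. $\square$
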